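\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,tcolorbox}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}\newtheorem{mydef}{Definition}
\theoremstyle{remark}\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\Len}{\mathsf{Len}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{\textbf{Inside the Revealed Preference Bounds:\\ Optimal Welfare Inference from Random Budgets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper determines how precisely the welfare cost of a price change can be inferred from $n$ exactly observed choices. The consumer is rational and has Lipschitz demand for $\ell$ goods. Budgets are drawn independently from a density bounded above and away from zero. The welfare values consistent with the data then span a range of order $n^{-1/\ell}$ in the worst case. If the sampling density is known, valid confidence intervals can be polynomially shorter. Their minimax length is of exact order $n^{-2/3}(\log n)^{-1/3}$ for two goods, $n^{-5/9}$ for three, $n^{-1/2}(\log n)^{2/3}$ for four, and $n^{-2/\ell}$ for five or more. If the density is known only up to a fixed pointwise factor, however close to one, the minimax length is $n^{-1/\ell+o(1)}$.
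\end{abstract}

\noindent\textbf{Keywords}: revealed preference, cost of living, confidence intervals, minimax rates

\noindent\textbf{JEL classification}: C14, D11, D12, D60

\section{Introduction}

A main use of choice data is to find the income that would compensate a consumer for a change in prices. Revealed preference (RP) analysis answers with bounds: it reports every value generated by some preference that fits the data. \citet{GMT}, henceforth GMT, give a frequentist answer. They treat the consumer as deterministic and the budgets as random. With enough observations, every Lipschitz demand that fits the data is close to the true one, so any of them can serve as the centre of a confidence interval.

Consider an experimenter who offers a subject $n$ randomly generated budgets over four goods and records the choices without error. Two preferences that reproduce all the choices have the same likelihood, and it may seem that she has no grounds for excluding the welfare value of either. If so, the RP bounds are the best she can report. We will see that halving their width can take about sixteen times as many observations.

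Can a valid confidence interval be much shorter than the RP bounds, and if so, how much shorter?

It can. To reach the edge of the bounds, a demand has to agree with the truth at the sampled budgets and depart from it in a common direction between them. A demand fixed before the budgets were drawn is unlikely to be aligned with the sample in this way. An analyst who knows how the budgets were drawn can therefore average out interpolation errors. With four goods, about four times as many observations then suffice to halve the interval.

Formally, we study rational Lipschitz demand for a fixed number $\ell\ge2$ of goods, observed exactly on independent budgets. The budgets have a density bounded above and away from zero on a box that contains the welfare comparison in its interior. Table~\ref{tab} lists our results.

\begin{table}[h]
\centering\small
\caption{Worst-case length of welfare intervals}\label{tab}
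\begin{tabular}{lcccc}
\toprule
 & $\ell=2$ & $\ell=3$ & $\ell=4$ & $\ell\ge5$\\
\midrule
Sharp RP bounds & $n^{-1/2}$ & $n^{-1/3}$ & $n^{-1/4}$ & $n^{-1/\ell}$\\
Optimal, density known & $n^{-2/3}(\log n)^{-1/3}$ & $n^{-5/9}$ & $n^{-1/2}(\log n)^{2/3}$ & $n^{-2/\ell}$\\
Optimal, density unknown & $n^{-1/2+o(1)}$ & $n^{-1/3+o(1)}$ & $n^{-1/4+o(1)}$ & $n^{-1/\ell+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

The middle row is the main result. We construct intervals of these lengths and prove that no procedure improves on them by more than a constant factor. For comparison, the guarantee that GMT's Theorem~4.2 and Lemma~1 deliver is no better than $n^{-2/((\ell+1)(\ell+2))}$, which is $n^{-1/15}$ for four goods. The first row limits every refinement of their method that lets the analyst pick an arbitrary rationalising demand. The last row shows that this limit has the right exponent for all methods if the density is uncertain, even by one percent.

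The results concern orders of magnitude. The constants are not optimised and may grow quickly with $\ell$, and in the last row we determine only the exponent.

Section~\ref{sec:setup} gives the model. Section~\ref{sec:main} finds the width of the RP bounds and the optimal length (Theorems~\ref{thm:rp} and~\ref{thm:main}). Section~\ref{sec:unknown} treats an unknown density (Theorem~\ref{thm:unknown}). Section~\ref{sec:concl} collects the conclusions, and the proofs are in the appendix.

\subsection{Related Literature}

RP bounds on the cost of living were developed by \citet{Varian}, \citet{Knoblauch} and \citet{BBC}. \citet{MasColell} and \citet{KMP} show that preferences are recovered as budgets become dense, without rates. \citet{BV} bound the sample complexity of learning Lipschitz demand, and GMT turn that bound into welfare intervals. GMT is the closest earlier work, and the model and the estimand are theirs. They give no lower bound.

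Computing welfare by integrating demand along a price path is due to \citet{Hausman} and \citet{Vartia}. \citet{HN} develop the nonparametric version with regression errors, and also test the symmetry condition that makes the path irrelevant. Our estimator averages over paths, which turns welfare into an integral over an unknown hypersurface of budgets. \citet{ChenGao} obtain minimax rates for integrals over submanifolds from noisy data. Their formula gives $n^{-1/3}$ for a hypersurface and smoothness one. Lower bounds of that kind rely on the noise, which is absent here.

For exact observations, \citet{KK} find the optimal rate of interpolation from random points. \citet{Bakhvalov} showed that randomisation improves numerical integration. The nearest-neighbour control variates that we use appear in \citet{Leluc} and \citet{Blanchet}. These results concern integrals over the whole domain. \citet{HM} find the randomised complexity of differential equations when the algorithm chooses its evaluation points. In our problem the points are not chosen and few of them lie near the solution. The rates differ, and we know of no earlier result that yields the middle row of Table~\ref{tab}.

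\citet{RR} showed that knowledge of the sampling design can be essential for estimating a functional that does not depend on it. \citet{AL} study rough designs in variance estimation. Our lower bounds use the method of two priors \citep{Tsybakov}, and Theorem~\ref{thm:unknown} also uses moment matching \citep{LNS}. The added difficulty is that every demand in our priors must come from a preference.

\section{Setup}\label{sec:setup}

There are $\ell\ge2$ goods, and the last is the numeraire. Let $d=\ell-1$. A budget is a pair $z=(q,I)\in\Omega=Q\times\I$, with prices $(q,1)$ and income $I$. Here $Q\subset\R^d_{>0}$ is a compact box and $\I\subset\R_{>0}$ is a compact interval. The consumption space $Y=[0,\bar y]^\ell$ is large enough to contain every nonnegative bundle that is affordable at some $z\in\Omega$.

Fix $L>1$. Let $\F$ be the class of $L$-Lipschitz demand functions on $\Omega$ generated by complete, transitive, continuous, strictly monotone and strictly convex preferences on $Y$. These are GMT's admissible rational demands. Budgets are exhausted, so we identify a demand with its first $d$ coordinates $x:\Omega\to\R^d$.

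The dataset is $D_n=\{(z_i,x(z_i))\}_{i=1}^n$, where the $z_i$ are independent with law $\mu$. Throughout, $\mu$ has a density $f$ with $0<\underline f\le f\le\bar f<\infty$ on $\Omega$. A demand \emph{rationalises} $D_n$ if it takes the observed values at $z_1,\dots,z_n$.

Fix distinct price vectors $q^0,q^1$ in the interior of $Q$, and an income $I^0$. We assume that $I^0$ and the numbers $I^0q^1_j/q^0_j$, $j\le d$, lie in the interior of $\I$. This keeps the compensated budgets inside the sampled region. Let $E_x(q)$ be the income at which the consumer facing $q$ is as well off as at $(q^0,I^0)$. The estimand is
\[
W(x)=E_x(q^1).
\]
Thus $W/I^0$ is the cost-of-living index, and $I^0-W$ is the welfare measure in GMT's Example~3. Compensating and equivalent variation are both covered, by taking $q^0$ to be the old or the new prices. We use Shephard's lemma in the following form, which also shows that $W$ depends on the preference only through $x$.

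\begin{lem}\label{lem:shephard}
There are an open convex set $Q'\subset Q$ containing $q^0,q^1$ and a compact interval $\I'$ in the interior of $\I$ such that, for every $x\in\F$, the function $E_x$ maps $Q'$ into $\I'$, is continuously differentiable there, and satisfies
\begin{equation}\label{eq:shephard}
\nabla E_x(q)=x(q,E_x(q)),\qquad E_x(q^0)=I^0 .
\end{equation}
\end{lem}

\begin{mydef}[Minimax Length]
Fix $\delta\in(0,1/2)$ and a set $\M$ of distributions on $\Omega$. An interval computed from $D_n$ is \emph{valid over $\M$} if it contains $W(x)$ with probability at least $1-\delta$, for every $x\in\F$ and every sampling distribution in $\M$. The \emph{minimax length} $\Len_n(\M)$ is the infimum, over valid intervals, of the supremum of expected length over $\F\times\M$.
\end{mydef}

The case $\M=\{\mu\}$ describes an analyst who knows the sampling distribution, such as an experimenter who generates the budgets.

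Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\Omega,Y,L,q^0,q^1,I^0,\underline f,\bar f$ and $\delta$, but not on $n$ or $x$.

\section{Finite-Sample Theory}\label{sec:main}

We first measure the range of welfare values that fit the data. We then state the optimal length of a confidence interval and describe a procedure that attains it.

\subsection{Revealed Preference Bounds}

The sharp RP bounds are the infimum and supremum of
\[
\mathcal W(D_n)=\{W(x'):\ x'\in\F\text{ rationalises }D_n\}.
\]
They use the Lipschitz restriction, so they are at least as tight as bounds based on rationality alone.

\begin{thm}\label{thm:rp}
In the setting of Section~\ref{sec:setup}:
\begin{enumerate}
\item[(i)] For every $x\in\F$, the diameter of $\mathcal W(D_n)$ is at most $Cn^{-1/\ell}$ with probability at least $1-\delta$.
\item[(ii)] There is a smooth $x^\circ\in\F$ such that, with probability tending to one, the data generated by $x^\circ$ are also rationalised by a smooth $x'\in\F$ with $W(x')\ge W(x^\circ)+cn^{-1/\ell}$.
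\end{enumerate}
\end{thm}

In words, the data determine welfare with certainty only up to order $n^{-1/\ell}$ in the worst case. GMT's interval is meant to be valid whichever rationaliser is used as its centre. By part (ii), no sharper learning bound can bring its length below this order.

\begin{rem}
GMT's half-length is $\gamma(\varepsilon)$, where $\varepsilon$ is the $L^1(\mu)$ accuracy to which demand is learned and $\gamma$ is a modulus of continuity of $W$. For homogeneous demand, their Lemma~1 gives $\varepsilon$ of order $n^{-1/(\ell+2)}$ times a positive power of $\log n$. Step~1 of Appendix~\ref{app:lower} shows that any modulus satisfies $\gamma(\varepsilon)\ge c\varepsilon^{2/(\ell+1)}$ for small $\varepsilon$. This gives the comparison in the introduction.
\end{rem}

\subsection{Optimal Confidence Intervals}

Define
\[
r_n=\begin{cases}
n^{-2/3}(\log n)^{-1/3}, & \ell=2,\\
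n^{-5/9}, & \ell=3,\\
n^{-1/2}(\log n)^{2/3}, & \ell=4,\\
n^{-2/\ell}, & \ell\ge5 .
\end{cases}
\]

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:setup}, suppose that $\mu$ is known. For all sufficiently large $n$:
\begin{enumerate}
\item[(i)] The estimator $\widehat W$ of Algorithm~1 satisfies $\sup_{x\in\F}\E(\widehat W-W(x))^2\le Cr_n^2$.
\item[(ii)] The minimax length satisfies $c\,r_n\le\Len_n(\{\mu\})\le C\,r_n$.
\end{enumerate}
\end{thm}

In words, the interval $\widehat W\pm Cr_n$ is valid for every consumer in $\F$, and every valid interval has expected length at least $cr_n$ for some consumer. By Chebyshev's inequality, $r_n$ is also the minimax root mean squared error. For the consumer $x^\circ$, the length of the interval is a vanishing fraction of the distance between the RP bounds. With five or more goods, precision $\eta$ takes order $\eta^{-\ell/2}$ observations, whereas the RP bounds take order $\eta^{-\ell}$.

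A heuristic calculation explains the four regimes. Averaging \eqref{eq:shephard} over price paths from $q^0$ to $q$ gives
\begin{equation}\label{eq:flow}
E_x(q)=I^0+\int J_q(y)\cdot x(y,E_x(y))\,dy,
\end{equation}
where the vector field $J_q$ records the flow of paths through $y$. No sampled budget lies on the surface $I=E_x(y)$, so we average demand over a layer of thickness $t(y)$ next to it. This costs a bias of order $\int|J_q|t$. Interpolation leaves residuals of order $h=n^{-1/\ell}$, which contribute a variance of order $(h^2/n)\int|J_q|^2/t$. The best choice of $t$ gives the error
\[
(h^2/n)^{1/3}\Big(\int|J_q|^{3/2}\Big)^{2/3}.
\]

All paths meet at the two endpoints, so $|J_q|$ is of order $\rho^{2-\ell}$ at distance $\rho$ from them. The integral converges for $\ell\le3$, diverges logarithmically for $\ell=4$, and diverges polynomially for $\ell\ge5$. Cutting it off at distance $h$ gives $r_n$ for $\ell\ge3$. With two goods, unusually close pairs of budgets are frequent enough to save a further factor $(\log n)^{1/3}$.

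The lower bound is hardest for $\ell\le4$. There we perturb demand on a layer that contains many sampled budgets, and a single exact observation in the layer would reveal the perturbation. We conceal it by drawing the preference at random, with small variations in curvature at many scales. Every realisation is rational and has Lipschitz demand.

\subsection{Estimation Algorithm}

The surface in \eqref{eq:flow} is unknown, so the algorithm solves the equation by iteration, with fresh data in each round. It works on a narrow cone $\Gamma\subset Q'$ that has apex $q^0$ and contains $q^1$. Appendix~\ref{app:upper} specifies $\Gamma$, the fields $J_q$, the thickness $t$, and the estimate used in item~3.

\begin{tcolorbox}[colback=gray!5,colframe=gray!60,title=Algorithm 1: Welfare Estimate]
\begin{enumerate}
\item Fix a large constant $j_0$, and let $k$ be the largest integer with $2^{k+2}\le n$. Set $F_{j_0}\equiv I^0$ on $\Gamma$.
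\item For $j=j_0+1,\dots,k$, take $2N$ unused observations, where $N=2^j$. For $q\in\Gamma$ define
\[
G_q(y,I)=\frac{J_q(y)}{t(y)}\,\one\{0\le I-F_{j-1}(y)\le t(y)\}.
\]
\item Estimate $I^0+\int G_q\cdot x$ from these observations, by nearest-neighbour interpolation with a correction weighted by $1/f$. Let $F_j(q)$ be the point of $\I'$ closest to the estimate.
\item After the last round, report $\widehat W=F_k(q^1)$.
\end{enumerate}
\end{tcolorbox}

\begin{rem}
The demands in all our lower bounds are infinitely differentiable. Assuming twice continuously differentiable demand, as GMT's Example~3 does, therefore changes none of the rates unless the higher derivatives are bounded uniformly.
\end{rem}

\section{Efficiency Losses: Unknown Sampling Density}\label{sec:unknown}

Algorithm~1 uses $f$, whereas a rationalising demand can be computed without it. The next result shows that the polynomial gain depends on this knowledge. For $\beta>0$, let $\M_\beta$ be the set of distributions on $\Omega$ whose density $f'$ satisfies $(1+\beta)^{-1}\le f'/f\le1+\beta$. No smoothness of $f'$ is assumed.

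\begin{thm}\label{thm:unknown}
In the setting of Section~\ref{sec:setup}, fix $\beta>0$ and $\alpha>0$. For all sufficiently large $n$,
\[
n^{-1/\ell-\alpha}\le\Len_n(\M_\beta)\le Cn^{-1/\ell},
\]
where $C$ may also depend on $\beta$.
\end{thm}

In words, any fixed amount of pointwise uncertainty about the density restores the exponent of the RP bounds. The proof compares two random consumers. The first has a small systematic drift in demand, which changes welfare. The second has no drift, but her budgets are sampled slightly more often where her demand happens to resemble one. We choose the sampling weights so that the two datasets have exactly the same law, conditionally on an event whose probability tends to one.

\section{Conclusion}\label{sec:concl}

We have found how far welfare inference can be improved in GMT's model of exact choices on random budgets, under the assumptions of Section~\ref{sec:setup}.

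First, intervals that accommodate every rationalising demand cannot beat $n^{-1/\ell}$ in the worst case. Second, an analyst who knows the sampling density can attain the polynomially smaller length $r_n$, and no less. Third, without that knowledge the exponent $1/\ell$ is optimal. For an experimenter, the rule that generated the budgets thus carries information about welfare that the observed choices alone do not provide.

We leave open the subpolynomial factor in Theorem~\ref{thm:unknown} and the rates under uniform bounds on higher derivatives.

\begin{thebibliography}{99}\small
\bibitem[Aronow and Lopatto(2026)]{AL} P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
\bibitem[Bakhvalov(1959)]{Bakhvalov} N. S. Bakhvalov. On the approximate calculation of multiple integrals, 1959. English translation in \emph{Journal of Complexity}, 31, 2015.
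\bibitem[Beigman and Vohra(2006)]{BV} E. Beigman and R. Vohra. Learning from revealed preference. \emph{ACM Conference on Electronic Commerce}, 2006.
\bibitem[Blanchet et al.(2023)]{Blanchet} J. Blanchet, H. Chen, Y. Lu and L. Ying. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. \emph{NeurIPS}, 2023.
\bibitem[Blundell et al.(2003)]{BBC} R. Blundell, M. Browning and I. Crawford. Nonparametric Engel curves and revealed preference. \emph{Econometrica}, 71, 2003.
\bibitem[Chen and Gao(2025)]{ChenGao} X. Chen and W. Y. Gao. Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673, 2025.
\bibitem[Gauthier, Malhotra and Troccoli Moretti(2026)]{GMT} C. Gauthier, R. Malhotra and A. Troccoli Moretti. A frequentist approach to revealed preference analysis. arXiv:2208.03737, version of February 2026.
\bibitem[Gilbarg and Trudinger(1983)]{GT} D. Gilbarg and N. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 1983.
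\bibitem[Hausman(1981)]{Hausman} J. Hausman. Exact consumer's surplus and deadweight loss. \emph{American Economic Review}, 71, 1981.
\bibitem[Hausman and Newey(1995)]{HN} J. Hausman and W. Newey. Nonparametric estimation of exact consumers surplus and deadweight loss. \emph{Econometrica}, 63, 1995.
\bibitem[Heinrich and Milla(2008)]{HM} S. Heinrich and B. Milla. The randomized complexity of initial value problems. \emph{Journal of Complexity}, 24, 2008.
\bibitem[Kesten(1986)]{Kesten} H. Kesten. Aspects of first passage percolation. \emph{Lecture Notes in Mathematics}, 1180, 1986.
\bibitem[Knoblauch(1992)]{Knoblauch} V. Knoblauch. A tight upper bound on the money metric utility function. \emph{American Economic Review}, 82, 1992.
\bibitem[Kohler and Krzy\.zak(2013)]{KK} M. Kohler and A. Krzy\.zak. Optimal global rates of convergence for interpolation problems with random design. \emph{Statistics \& Probability Letters}, 83, 2013.
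\bibitem[K\"ubler et al.(2021)]{KMP} F. K\"ubler, R. Malhotra and H. Polemarchakis. Exact inference from finite market data. arXiv:2107.07294, 2021.
\bibitem[Leluc et al.(2023)]{Leluc} R. Leluc, F. Portier, J. Segers and A. Zhuman. Speeding up Monte Carlo integration: Control neighbors for optimal convergence. arXiv:2305.06151, 2023.
\bibitem[Lepski et al.(1999)]{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.
\bibitem[Mas-Colell(1978)]{MasColell} A. Mas-Colell. On revealed preference analysis. \emph{Review of Economic Studies}, 45, 1978.
\bibitem[Robins and Ritov(1997)]{RR} J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 1997.
\bibitem[Tsybakov(2009)]{Tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
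\bibitem[Varian(1982)]{Varian} H. Varian. The nonparametric approach to demand analysis. \emph{Econometrica}, 50, 1982.
\bibitem[Vartia(1983)]{Vartia} Y. Vartia. Efficient methods of measuring welfare change and compensated income in terms of ordinary demand functions. \emph{Econometrica}, 51, 1983.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:shephard}}

Let $m_-(q)$ and $m_+(q)$ be the smallest and largest of $I^0$ and the numbers $I^0q_j/q^0_j$. On a small open convex neighbourhood $Q'$ of the segment $[q^0,q^1]$, both lie in a compact interval $\I'$ interior to $\I$. The budget set at $(q^0,I^0)$ contains the one at $(q,m_-(q))$ and is contained in the one at $(q,m_+(q))$. Indirect utility is continuous and strictly increasing in income, so $E_x(q)$ is well defined and lies in $\I'$.

For $q,q'\in Q'$, the bundle chosen at $(q,E_x(q))$ yields the reference utility. By strict monotonicity it costs at least $E_x(q')$ at $q'$. Hence
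\[
E_x(q')\le E_x(q)+(q'-q)\cdot x(q,E_x(q)).
\]
So $E_x$ is concave, and therefore continuous, on $Q'$. This inequality and the one with $q,q'$ exchanged give \eqref{eq:shephard}, because $x$ is continuous. \qed

\subsection{Tools for the Lower Bounds}\label{app:tools}

\paragraph{A family of rational consumers.}
Take $0<s_-<s_+$ with $Q\subset(s_-,s_+)^d$, and a small $\kappa_0>0$. Choose a smooth function $\psi$ on $[s_-,s_+]$ with $\psi''<0$, $\psi'(s_-)>\bar y+1$ and $\psi'(s_+)<-1$. Require also that $0<\psi'\le\kappa_0$ and $|\psi''|\le\kappa_0$ at every coordinate of every point of $Q$. Put
\[
e^\circ(q)=I^0+\sum_{j\le d}\big(\psi(q_j)-\psi(q^0_j)\big),\qquad x^\circ(q,I)=\nabla e^\circ(q).
\]

In the lower bounds we use the coordinates $\zeta=(q,w)$, where $w=I-e^\circ(q)$. This change of variables preserves volume. We write $\Omega^\circ$ for the image of $\Omega$ and $\zeta_i=(q_i,w_i)$ for the sampled budgets, and still write $f$ for their density.

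\begin{lem}\label{lem:rational}
If $\kappa_0$ is small enough, there is $\eta_0>0$ with the following property. Let $V:\R^\ell\to\R$ be smooth, with $\partial_wV>0$ and $V-w$ bounded. Suppose that $\xi=-\nabla_qV/\partial_wV$ has supremum norm and Lipschitz constant at most $\eta_0$. Then
\[
x_V(q,I)=\nabla e^\circ(q)+\xi(q,I-e^\circ(q))
\]
belongs to $\F$, and $W(x_V)=e^\circ(q^1)+w^1$, where $w^1$ solves $V(q^1,w^1)=V(q^0,0)$.
\end{lem}

\begin{proof}
For small $\kappa_0$, and then small $\eta_0<1$, the bundle $(x_V,I-q\cdot x_V)$ is positive on $\Omega$ and has Lipschitz constant at most $1+C(\kappa_0+\eta_0)\le L$.

Define $\omega$ by $V(q,\omega(q,u))=u$, and let $e(q,u)=e^\circ(q)+\omega(q,u)$. The gradient $\nabla_q\omega=\xi(q,\omega)$ is bounded by $\eta_0$ and is $2\eta_0$-Lipschitz in $q$. So $e(\cdot,u)$ is concave on $[s_-,s_+]^d$ when $\eta_0$ is small. For $y'\in[0,\bar y]^d$ put
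\[
\Xi(y',u)=\max_{q\in[s_-,s_+]^d}\{e(q,u)-q\cdot y'\}.
\]
This function is continuous, convex in $y'$, strictly decreasing in each coordinate of $y'$, and strictly increasing in $u$ with range $\R$. By the boundary values of $\psi'$, every maximiser is interior and satisfies $\nabla_qe=y'$. Distinct points $y'$ therefore share no maximiser. If $\Xi(\cdot,u)$ were affine on a segment, a maximiser at the midpoint would be one at both ends. So $\Xi(\cdot,u)$ is strictly convex.

Define $U$ on $Y$ by $\Xi(y',U(y))=y_\ell$, where $y=(y',y_\ell)$. By the properties just listed, $U$ is continuous, strictly monotone and strictly quasiconcave.

Given $(q,I)\in\Omega$, let $u=V(q,I-e^\circ(q))$, so that $e(q,u)=I$. Every affordable $y$ has $y_\ell\le e(q,u)-q\cdot y'\le\Xi(y',u)$, and hence $U(y)\le u$. By concavity of $e$, equality holds for the budget-exhausting bundle with $y'=\nabla_qe(q,u)=x_V(q,I)$. So $U$ generates $x_V$, with indirect utility $V(q,I-e^\circ(q))$. The formula for $W$ follows.
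\end{proof}

In particular, the lemma applies to $V=w-\phi$ whenever $\phi$ is smooth and bounded, with uniformly small first and second derivatives. In that case
\begin{equation}\label{eq:phi}
\xi=\frac{\nabla_q\phi}{1-\partial_w\phi},\qquad w^1=\phi(q^1,w^1)-\phi(q^0,0).
\end{equation}
Taking $\phi=0$ shows that $x^\circ\in\F$.

\paragraph{Lattice functions.}
Given $\rho>0$, a \emph{cell} is a cube $\rho(v+[0,1]^\ell)$ with $v\in\Z^\ell$, and its \emph{vertices} are the points of $v+\{0,1\}^\ell$. A cell is \emph{occupied} if it contains some $\zeta_i$. Almost surely each $\zeta_i$ lies in exactly one cell.

Fix a smooth $\pi\ge0$ with compact support in $(-1,1)^\ell$ and $\sum_v\pi(\cdot-v)=1$. For bounded $H:\Z^\ell\to\R$, set
\[
\Phi_H(\zeta)=\rho^2\sum_vH_v\,\pi(\zeta/\rho-v).
\]
On a cell, $\Phi_H/\rho^2$ is a weighted average of the values of $H$ at the vertices, and $\nabla\Phi_H$ depends only on their differences. If these differences are at most $B$, then on that cell
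\begin{equation}\label{eq:lattice}
|\nabla\Phi_H|\le CB\rho,\qquad|\nabla^2\Phi_H|\le CB .
\end{equation}

\paragraph{Two statistical lemmas.}
Write $\delta'=(1-2\delta)/2$, and $\mathrm{TV}$ for total variation distance.

\begin{lem}\label{lem:priors}
Suppose two priors on $\F\times\M$ have $W\le a$ and $W\ge a+\Delta$, respectively. If the laws of $D_n$ that they induce are within $\delta'$ in total variation, then $\Len_n(\M)\ge\delta'\Delta$.
\end{lem}

\begin{proof}
Under the first prior, a valid interval meets $(-\infty,a]$ with probability at least $1-\delta$, and meets $[a+\Delta,\infty)$ with probability at least $1-\delta-\delta'$. So it meets both with probability at least $\delta'$.
\end{proof}

\begin{lem}\label{lem:shear}
Let $\theta\in\R^m$ have independent coordinates with density proportional to $(1-s^2)_+^4$. Let $A$ be a linear map on $\R^m$. Let $b$ be a measurable map from the range of $A$ to its kernel, with $|b_j(\cdot)|\le\bar b_j$. Then $\mathrm{TV}(\theta,\theta+b(A\theta))\le C|\bar b|$, with $C$ an absolute constant.
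\end{lem}

\begin{proof}
The density $\varphi$ of $\theta$ is twice continuously differentiable and has compact support. On each fibre of $A$, the vector $b=b(A\theta)$ is constant and parallel to the fibre. Integrating first along fibres gives
\[
2\,\mathrm{TV}=\int|\varphi(\theta-b)-\varphi(\theta)|\le\int|b\cdot\nabla\varphi|\le\big(\E(b\cdot\nabla\log\varphi)^2\big)^{1/2},
\]
and also $\int b^\top(\nabla^2\varphi)b=0$. The last identity yields
\[
\E(b\cdot\nabla\log\varphi)^2=-\E\,b^\top(\nabla^2\log\varphi)b
=\sum_j\E\Big[b_j^2\,\frac{8(1+\theta_j^2)}{(1-\theta_j^2)^2}\Big]\le C|\bar b|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:rp}}\label{app:rp}

\step{Part (i).}
For $z\in\Omega$, the distance $\mathrm{dist}_n(z)$ to the nearest of $n$ sampled budgets exceeds $r$ with probability at most $\exp(-cnr^\ell)$. Hence
\begin{equation}\label{eq:nn}
\E\,\mathrm{dist}_n(z)^2\le Cn^{-2/\ell}.
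\end{equation}

Let $x'$ be either a rationaliser in $\F$, or the Lipschitz interpolant on $\R^\ell$ with coordinates $\min_i\{x_j(z_i)+L|z-z_i|\}$. Put $q_s=q^0+s(q^1-q^0)$ and $z(s)=(q_s,E_x(q_s))$. Let $\tilde e$ solve $d\tilde e/ds=(q^1-q^0)\cdot x'(q_s,\tilde e)$ with $\tilde e(0)=I^0$. Since $|x'-x|\le C\,\mathrm{dist}_n$ on $\Omega$, Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
|\tilde e(1)-W(x)|\le C\int_0^1\mathrm{dist}_n(z(s))\,ds .
\end{equation}
The right side does not depend on $x'$, and its mean is at most $Cn^{-1/\ell}$. For a rationaliser, $\tilde e(1)=W(x')$. Markov's inequality proves (i).

\step{Part (ii).}
We use a path-counting argument familiar from first-passage percolation \citep{Kesten}. Take cells of side $\rho=\kappa n^{-1/\ell}$, and fix a cell $c_0$ containing $(q^0,0)$. Join two vertices if they belong to a common cell. The edge costs $0$ if they belong to a common occupied cell, and $1$ otherwise. Let $m=\lfloor|q^1-q^0|_\infty/(4\rho)\rfloor$.

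There are at most $2^\ell3^{2\ell m}$ self-avoiding paths with $2m$ edges that start at a vertex of $c_0$. Fix one. At most $2^{\ell+1}m$ cells contain one of its edges, and each contains at most $2^\ell$ of them. If the path costs less than $m$, these cells contain at least $a=\lceil2^{-\ell}m\rceil$ sampled budgets. That event has probability at most
\[
\binom na(\bar f\,2^{\ell+1}m\rho^\ell)^a\le(C\kappa^\ell)^a ,
\]
with $C$ independent of $\kappa$. Fix $\kappa$ small. Then, with probability at least $1-2^{\ell-m}$, all these paths cost at least $m$.

On this event, let $H_v$ be the smaller of $m$ and the least cost of reaching $v$ from a vertex of $c_0$. Then $H$ varies by at most one on each cell, is constant on each occupied cell, and vanishes on $c_0$. It equals $m$ on every cell meeting $\{q^1\}\times\R$, because the vertices of such a cell are at least $2m$ edges away from $c_0$.

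Let $\phi=\eta\Phi_H$ for a small constant $\eta$. By \eqref{eq:phi} and \eqref{eq:lattice}, the corresponding demand lies in $\F$ and agrees with $x^\circ$ at every sampled budget. It has $w^1=\eta\rho^2m\ge cn^{-1/\ell}$. \qed

\subsection{Proof of Theorem \ref{thm:main}: Upper Bounds}\label{app:upper}

By Chebyshev's inequality it suffices to prove part (i).

\step{Step 1: Averaging over paths.}
This is a version of the classical potential representation \citep[Lemma~7.16]{GT}. Let $\nu$ be the unit vector in the direction $q^1-q^0$, and let $s(y)=\nu\cdot(y-q^0)$. Choose $c_1\in(0,1]$ so small that the convex set
\[
\Gamma=\{y:\ 0\le s(y)\le s(q^1),\ |y-q^0-s(y)\nu|\le c_1s(y)\}
\]
lies in $Q'$. Set $J_{q^0}=0$.

For $q\in\Gamma$ with $s=s(q)>0$, let $a$ be uniform on $\Gamma_s=\{y\in\Gamma:s/3\le s(y)\le2s/3\}$, a set of volume $cs^d$. For $p\in\{q^0,q\}$ we have $|a-p|\le3s$ and $|s(a)-s(p)|\ge s/3$. Define
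\[
J^p(y)=\frac{y-p}{|\Gamma_s|}\int_0^1\one\Big\{p+\frac{y-p}{\sigma}\in\Gamma_s\Big\}\sigma^{-d-1}d\sigma,
\qquad J_q=J^{q^0}-J^{q}.
\]
The substitution $y=p+\sigma(a-p)$ shows that $\int J^p\cdot\nabla E_x=\E_aE_x(a)-E_x(p)$. With Lemma~\ref{lem:shephard}, this proves \eqref{eq:flow}.

The field $J_q$ is supported in $\Gamma$. The indicator vanishes unless $\sigma\ge|y-p|/(3s)$, so
\begin{equation}\label{eq:Jbound}
|J_q(y)|\le C\rho(y)^{1-d},\qquad\rho(y)=\min\{|y-q^0|,|y-q|\}.
\end{equation}
For $\lambda>0$, the same substitution gives
\[
\int|J^p(y)|e^{\lambda s(y)}dy=\E_a\int_0^1|a-p|\,e^{\lambda s(p+\sigma(a-p))}d\sigma\le9\int_{-\infty}^se^{\lambda u}du .
\]
With $\lambda=72L$ we obtain
\begin{equation}\label{eq:contract}
L\int|J_q(y)|e^{\lambda s(y)}dy\le\tfrac14e^{\lambda s(q)} .
\end{equation}

\step{Step 2: Linear functionals.}
Consider a batch $z_1,\dots,z_{2N}$, and put $h=N^{-1/\ell}$. Let $\hat x(z)$ be the demand observed at the budget nearest to $z$ among the first $N$. For fixed functions $G_1,G_2$ on $\Omega$, estimate $\int(G_1+G_2)\cdot x$ by
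\begin{equation}\label{eq:cv}
\int(G_1+G_2)\cdot\hat x+\frac1N\sum_{i>N}\frac{G_2(z_i)\cdot(x(z_i)-\hat x(z_i))}{f(z_i)} .
\end{equation}
Given $\hat x$, the error is $\int G_1\cdot(\hat x-x)$ plus a centred term with variance at most $(N\underline f)^{-1}\int|G_2|^2|x-\hat x|^2$. By \eqref{eq:nn} and Minkowski's inequality, the root mean squared error is at most
\begin{equation}\label{eq:cverror}
Ch\big(\|G_1\|_1+N^{-1/2}\|G_2\|_2\big).
\end{equation}

In Steps 3 and 4 we condition on the earlier batches. Then $F_{j-1}:\Gamma\to\I'$ is a fixed measurable function. We choose $t$ and an estimate $\widehat G_q$ of $\int G_q\cdot x$ so that, uniformly in $q$, $x$ and $F_{j-1}$,
\begin{equation}\label{eq:goal}
\int|J_q|\,t\le Cr_N,\qquad\E\Big(\widehat G_q-\int G_q\cdot x\Big)^2\le Cr_N^2 .
\end{equation}
All the weights used will be supported within distance $2h$ of $\Gamma\times\I'$. They are therefore supported in $\Omega$ when $j_0$ is large.

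\step{Step 3: Three or more goods.}
Let $A=1$ if $d=2$, $A=\log N$ if $d=3$, and $A=h^{(3-d)/2}$ if $d\ge4$. Integration in polar coordinates gives
\[
\int_{\{y\in\Gamma:\rho(y)\ge h\}}\rho(y)^{3(1-d)/2}dy\le CA .
\]
Set $\tau=(h^2/(NA))^{1/3}$ and $t(y)=\tau\max\{\rho(y),h\}^{(1-d)/2}$. Since $N=h^{-d-1}$, we have $t\le h$ in each case.

Let $G_1$ and $G_2$ be the parts of $G_q$ on $\{\rho<h\}$ and $\{\rho\ge h\}$, and let $\widehat G_q$ be \eqref{eq:cv}. By \eqref{eq:Jbound},
\[
\int|J_q|\,t\le C(h^2+\tau A),\qquad\|G_1\|_1\le Ch,\qquad\|G_2\|_2^2\le CA/\tau .
\]
Since $h^2/N=\tau^3A$, the bound \eqref{eq:cverror} is also at most $C(h^2+\tau A)$. Finally, $\tau A=(h^{d+3}A^2)^{1/3}$ equals $h^{5/3}$, $h^2(\log N)^{2/3}$ and $h^2$ in the three cases. So $\tau A=r_N\ge h^2$, and \eqref{eq:goal} holds.

\step{Step 4: Two goods.}
Now $J_q$ is bounded. Take $t\equiv r_N$, which gives the first part of \eqref{eq:goal}. Write $G=G_q$, so that $\|G\|_1\le C$ and $\|G\|_2^2\le C/t$. Let $a=N^{-0.6}$ and $b=N^{-0.55}$, and define a probability density on $\R^2$ by
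\[
K(v)=\frac{\one\{a\le|v|\le b\}}{2\pi\log(b/a)\,|v|^2}.
\]
Then
\[
\int Gx=\int(G*K)\,x+\iint G(z)K(z-z')\big(x(z)-x(z')\big)\,dz\,dz' .
\]

Estimate the first term by \eqref{eq:cv} with $G_1=0$ and $G_2=G*K$. Since $\int|G(y,I)|\,dI\le C$ for every $y$,
\[
\|G*K\|_\infty\le C\int_\R\max\{|y|,a\}^{-2}dy\le C/a .
\]
Also $\|G*K\|_1\le C$, so $\|G*K\|_2^2\le C/a$. By \eqref{eq:cverror}, the mean squared error is at most $CN^{-2}/a=CN^{-1.4}$.

Estimate the second term without bias by $N^{-2}\sum_{i\le N<i'}\Psi(z_i,z_{i'})$, where
\[
\Psi(z,z')=\frac{G(z)K(z-z')(x(z)-x(z'))}{f(z)f(z')} .
\]
Summands with no index in common are independent, so the variance is at most
\[
N^{-2}\E\Psi^2+N^{-1}\E[\E(\Psi|z)^2]+N^{-1}\E[\E(\Psi|z')^2].
\]
The Lipschitz property gives $\E\Psi^2\le C\|G\|_2^2\int K(v)^2|v|^2dv\le C/(t\log N)$. It also gives $|\E(\Psi|z)|\le Cb|G(z)|$ and $|\E(\Psi|z')|\le Cb(|G|*K)(z')$. Since $\||G|*K\|_2\le\|G\|_2$, the variance is at most
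\[
\frac{C}{N^2t\log N}+\frac{Cb^2}{Nt}\le Ct^2 ,
\]
where we used $t^3=1/(N^2\log N)$. Let $\widehat G_q$ be the sum of the two estimates. As $N^{-1.4}\le Ct^2$, \eqref{eq:goal} holds.

\step{Step 5: Iteration.}
By \eqref{eq:flow} and the Lipschitz property,
\[
\Big|I^0+\int G_q\cdot x-E_x(q)\Big|\le L\int|J_q|\,\big(|F_{j-1}-E_x|+t\big).
\]
Projection onto $\I'$ does not increase the error. Define
\[
\epsilon_j=\sup_{q\in\Gamma}e^{-\lambda s(q)}\big(\E(F_j(q)-E_x(q))^2\big)^{1/2}.
\]
Minkowski's inequality, \eqref{eq:contract} and \eqref{eq:goal} give $\epsilon_j\le\epsilon_{j-1}/4+Cr_{2^j}$. We have $\epsilon_{j_0}\le C$ and $r_{2^{j-1}}\le2r_{2^j}$, so induction yields $\epsilon_k\le Cr_{2^k}$. The algorithm uses fewer than $2^{k+2}\le n$ observations, and $2^k>n/8$. Taking $q=q^1$ proves part (i). \qed

\subsection{Proof of Theorem \ref{thm:main}: Lower Bound}\label{app:lower}

Let $h=n^{-1/\ell}$. In each dimension, let $\chi$ be a smooth function with values in $[0,1]$, equal to one on the ball of radius $3$ and to zero outside the ball of radius $4$. We first fix a small $\eta>0$, then a small $\kappa\in(0,1]$, and then take $n$ large. Constants $C$ do not depend on $\kappa$. In expressions of the form $C\eta$, they do not depend on $\eta$ either.

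\step{Step 1: Five or more goods.}
For small $R$, apply \eqref{eq:phi} to $\phi(\zeta)=\eta R^2\chi((\zeta-(q^1,0))/R)$. The resulting demand lies in $\F$ and has $w^1=\eta R^2$. It differs from $x^\circ$ by at most $CR$, and only on a set of probability at most $CR^\ell$.

With $R=\kappa h$, the two datasets coincide with probability at least $1-C\kappa^\ell$. Lemma~\ref{lem:priors} gives $\Len_n(\{\mu\})\ge cn^{-2/\ell}$, which settles $\ell\ge5$. For every $\ell$, the $L^1(\mu)$ distance between the two demands is at most $CR^{\ell+1}$. This proves the bound on the modulus stated after Theorem~\ref{thm:rp}.

From now on $\ell\le4$, so that $h^2=o(r_n)$.

\step{Step 2: The signal.}
Choose a set $\mathcal R$ of radii, and thicknesses $t_R$, as follows.
\begin{itemize}
\item For $\ell\in\{2,3\}$, use the single radius $R=\min\{1,|q^1-q^0|/5\}$, with $t_R=\kappa r_n$.
\item For $\ell=4$, use all integer powers of two in $[h^{2/3},h^{1/3}]$, with $t_R=\kappa h^2|\mathcal R|^{-1/3}/R$. Here $|\mathcal R|$ is of order $\log n$.
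\end{itemize}
Put $\Delta=\eta\sum_RRt_R$, which is of order $\eta\kappa r_n$. Let $\Lambda_n=\log n$ if $\ell=2$, and $\Lambda_n=1$ otherwise. Direct substitution shows that, for large $n$,
\begin{equation}\label{eq:scales}
\Delta+h^2\le t_R\le\min\{R,h\},\qquad nh^{-2}\Lambda_n\sum_RR^dt_R^3\le\kappa^3 .
\end{equation}

Define
\[
\phi(q,u)=\eta\sum_{R\in\mathcal R}Rt_R\,\chi\Big(\frac{q-q^1}R\Big)\chi\Big(\frac u{t_R}\Big).
\]
Then $0\le\phi\le\Delta$, $\phi(q^0,\cdot)=0$, and $\phi(q^1,u)=\Delta$ for $|u|\le h^2$. Also $|\partial_u\phi|\le C\eta\sum_RR\le1/2$. So $w=u+\phi(q,u)$ has a smooth solution $u=V_*(q,w)$ with bounded gradient. Let
\[
S(q,w)=-\nabla_qV_*/\partial_wV_*=(\nabla_q\phi)(q,V_*(q,w)).
\]

The terms of $\nabla_q\phi$ are supported on the disjoint annuli $3R\le|q-q^1|\le4R$. Since $t_R\le R$, the supremum norm and Lipschitz constant of $S$ are at most $C\eta$. By \eqref{eq:scales}, whenever $|w'-w|\le h^2$,
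\begin{equation}\label{eq:Sbar}
|S(q,w')|\le\bar S(q,w):=C\sum_Rt_R\,\one\{3R\le|q-q^1|\le4R,\ |w|\le5t_R\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:energy}
nh^{-2}\Lambda_n\,\E\bar S(\zeta_1)^2\le C\kappa^3 .
\end{equation}

\step{Step 3: The mask and the two priors.}
Let $\rho_k=2^{-k}h$ and
\[
M_\theta(\zeta)=\eta\sum_{k=0}^{\lceil3\log_2n\rceil}2^{-k/4}\rho_k^2\sum_v\sum_P\theta_{k,v,P}\,(P\chi)(\zeta/\rho_k-v).
\]
Here $v$ runs over the points of $\Z^\ell$ with $\rho_kv$ within distance one of $\Omega^\circ$, and $P$ runs over the monomials of degree at most two. Draw $\theta$ as in Lemma~\ref{lem:shear}, and write $M=M_\theta$. At each level the supports have bounded overlap. So, for small $\eta$, every realisation satisfies
\[
|M|\le h^2,\qquad|\nabla M|\le h,\qquad|\nabla^2M|\le C\eta .
\]

For $\ell\in\{3,4\}$, let the two priors use $V=w-M$ and $V=V_*(q,w-M)$. The corresponding fields are
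\begin{equation}\label{eq:xi}
\xi_0=\frac{\nabla_qM}{1-\partial_wM},\qquad\xi_1=\frac{\nabla_qM+S(q,w-M)}{1-\partial_wM}.
\end{equation}
For small $\eta$, Lemma~\ref{lem:rational} applies to both. Under the first prior, $|w^1|\le2h^2$. Under the second, the reference utility is $u^0=-M(q^0,0)$, and $w^1-M(q^1,w^1)=u^0+\phi(q^1,u^0)=u^0+\Delta$. Hence $|w^1-\Delta|\le2h^2$.

For $\ell=2$, use instead $\xi_0=\partial_qM$ and $\xi_1=\partial_qM+S$. For either field, let $V(q,w)$ be the value at $q^0$ of the solution of $\omega'=\xi(q,\omega)$ through $(q,w)$. The field is smooth with compact support, so $V$ satisfies the hypotheses of Lemma~\ref{lem:rational}.

Let $\omega$ be the solution for $\xi_1$ with $\omega(q^0)=0$, and let $\tilde\omega=\omega-M(q,\omega)$. Since $|\xi_1|\le Ch$,
\[
\tilde\omega'=S(q,\omega)-\xi_1\,\partial_wM=S(q,\tilde\omega)+O(h^2).
\]
The function $\phi(\cdot,0)$ solves this equation without the error term. Gronwall's inequality gives $w^1=\omega(q^1)=\Delta+O(h^2)$. The same argument with $S=0$ gives $w^1=O(h^2)$ for $\xi_0$.

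In all cases the welfare values under the two priors are separated by $\Delta/2$ for large $n$. It remains to compare the laws of the data.

\step{Step 4: Absorbing the signal.}
Condition on the budgets, and write $a_{ij}=|\zeta_i-\zeta_j|$. With probability $1-o(1)$ we have $a_{ij}\ge n^{-2}$ for all $i\ne j$, and we work on that event. It ensures that all levels $k$ used below occur in $M_\theta$. We will construct a shift $b$ such that the data under the second prior at $\theta$ equal the data under the first prior at $\theta+b$.

The \emph{level-$k$ block of $i$} consists of the coefficients $\theta_{k,v,\cdot}$, where $v$ is a lattice point nearest to $\zeta_i/\rho_k$. Since $\ell\le4$, we have $|v-\zeta_i/\rho_k|\le1$. The cutoff of this block therefore equals one within distance $2\rho_k$ of $\zeta_i$, and vanishes beyond distance $5\rho_k$. Changing the block can add to $M$ the cutoff times any polynomial $P$ of degree at most two. By equivalence of norms on such polynomials, the coefficients change by at most
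\begin{equation}\label{eq:coef}
C\,2^{k/4}\rho_k^{-2}\sup_{|\zeta-\zeta_i|\le\rho_k}|P(\zeta)| .
\end{equation}
Let $a_i\le a_i'$ be the distances from $\zeta_i$ to its nearest and second nearest neighbours in the sample.

\smallskip
\emph{Three or four goods.}
Let $A\theta=(M_\theta(\zeta_i))_{i\le n}$ and $S_i=S(q_i,w_i-M_\theta(\zeta_i))$, which is a function of $A\theta$. By \eqref{eq:Sbar}, $|S_i|\le\bar S(\zeta_i)$. (Set $S_i=0$ if $|M_\theta(\zeta_i)|>h^2$, which happens only outside the support of $\theta$.)

Take the smallest $k\ge0$ with $6\rho_k\le a_i$, so that $\rho_k\ge\min\{h,a_i\}/12$. In the level-$k$ block of $i$, add $P=S_i\cdot(q-q_i)$. This adds $S_i$ to $\nabla_qM(\zeta_i)$, and leaves $M(\zeta_i)$ and $\partial_wM(\zeta_i)$ unchanged. It changes nothing near the other sampled budgets. The sum $b(A\theta)$ of these changes over $i$ lies in $\ker A$, and by \eqref{eq:xi} it has the required effect.

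By \eqref{eq:coef}, the square of each coefficient change due to $i$ is at most
\[
C\bar S(\zeta_i)^2h^{-2}(h/\rho_k)^{5/2}\le
B_i:=C\bar S(\zeta_i)^2h^{-2}\Big(1+\sum_{j\ne i}\one\{a_{ij}\le h\}(h/a_{ij})^{5/2}\Big).
\]
Since $5/2<\ell$ and $nh^\ell=1$, we have $\E(B_i\mid\zeta_i)\le C\bar S(\zeta_i)^2h^{-2}$.

\smallskip
\emph{Two goods.}
Let $A=0$ and $S_i=S(\zeta_i)$. We must add $S_i$ to $\partial_qM(\zeta_i)$ and leave $\partial_qM(\zeta_j)$ unchanged for $j\ne i$. Take the smallest $k\ge0$ with $6\rho_k\le a_i'$, so that $\rho_k\ge\min\{h,a_i'\}/12$.

If $a_i\ge\rho_k$, add $P=S_i(q-q_i)$ in the block of $i$ at level $k+3$. Its support contains no other sampled budget.

If $a_i<\rho_k$, the support of the level-$k$ block contains only $\zeta_i$ and its nearest neighbour, and the cutoff equals one near both. Take the affine function that equals $S_i$ at $\zeta_i$, vanishes at the neighbour, and has gradient of norm $|S_i|/a_i$. Add in this block its antiderivative $P$ in $q$, normalised to vanish at $q=q_i$. The supremum in \eqref{eq:coef} is at most $2|S_i|\rho_k^2/a_i$.

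In both cases, the square of each coefficient change is at most
\[
CS_i^2\min\{h,a_i\}^{-2}\max\{1,h/a_i'\}^{1/2}.
\]
This is bounded by
\[
B_i:=C\bar S(\zeta_i)^2\bigg[h^{-2}+\sum_{j\ne i}\frac{\one\{n^{-2}\le a_{ij}\le h\}}{a_{ij}^2}
\Big(1+\sum_{j'\ne i,j}\one\{a_{ij'}\le h\}\Big(\frac h{a_{ij'}}\Big)^{1/2}\Big)\bigg].
\]
Given $\zeta_i$, each fraction in the outer sum has mean at most $C\log n$. The factor that follows it is conditionally independent of it and has mean at most $C$. Since $n=h^{-2}$, we get $\E(B_i\mid\zeta_i)\le C\bar S(\zeta_i)^2h^{-2}\log n$.

\step{Step 5: Conclusion.}
The support of a block used by $i$ contains $\zeta_i$ and at most one other sampled budget. So each block is used at most twice, and Lemma~\ref{lem:shear} applies with $|\bar b|^2\le C\sum_iB_i$. Average over the budgets and use Jensen's inequality and \eqref{eq:energy}. The two laws of $D_n$ satisfy
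\[
\mathrm{TV}\le o(1)+C\big(nh^{-2}\Lambda_n\E\bar S(\zeta_1)^2\big)^{1/2}\le o(1)+C\kappa^{3/2}.
\]
For small $\kappa$ and large $n$ this is below $\delta'$. Lemma~\ref{lem:priors} gives $\Len_n(\{\mu\})\ge\delta'\Delta/2\ge cr_n$. \qed

\subsection{Proof of Theorem \ref{thm:unknown}}

For the upper bound, compute $\tilde e(1)$ from the Lipschitz interpolant in Appendix~\ref{app:rp}, which does not use the density. By \eqref{eq:gronwall} and Markov's inequality, $\tilde e(1)\pm Cn^{-1/\ell}$ is valid over $\M_\beta$.

For the lower bound, take cells of side $\rho=n^{-1/\ell-\alpha/2}$ and fix an integer $k>2/(\ell\alpha)$. Constants may now depend on $k$ and $\beta$. We use only the cells that meet a fixed box containing $\Omega^\circ$. Their vertices form a finite lattice box $\mathcal V$. Let $\nu=(q^1-q^0,0)/|q^1-q^0|\in\R^\ell$.

\step{Step 1: Clusters are small.}
Call two cells adjacent if they share a vertex. Let $O$ be the set of occupied cells, and call its connected components \emph{clusters}. Distinct clusters have disjoint vertex sets. Let $\mathcal E$ be the event that each cluster contains at most $k$ sampled budgets.

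If $\mathcal E$ fails, some $k+1$ sampled budgets lie within distance $C\rho$ of one of them. Uniformly over $\M_\beta$, this has probability at most
\[
n^{k+1}(C\rho^\ell)^k=Cn^{1-k\ell\alpha/2}=o(1).
\]

\step{Step 2: A local expansion.}
Let $\gamma>0$ be a small constant. For a connected set $S$ of cells, let $\mathcal V(S)$ be its vertex set and $v_S$ its lexicographically first vertex. For $H\in\R^{\mathcal V}$ and a set $T$ of cells, define
\[
R(T)=\sum_S\sum_{v\in\mathcal V(S)}\big(|H_v|-|H_v-\gamma\nu\cdot(v-v_S)|\big),\qquad
K_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}R(T'),
\]
where $S$ runs over the components of $T$. M\"obius inversion gives $R(O)=\sum_{T\subseteq O}K_T$.

If $T$ splits into two nonempty, mutually nonadjacent parts $T_1,T_2$, then $R(T')=R(T'\cap T_1)+R(T'\cap T_2)$ for all $T'\subseteq T$, and so $K_T=0$. Let $\mathcal T$ be the family of nonempty connected sets of at most $k$ cells. It follows that
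\begin{equation}\label{eq:mobius}
R(O)=\sum_{T\in\mathcal T,\ T\subseteq O}K_T\qquad\text{on }\mathcal E .
\end{equation}

For $T\in\mathcal T$, the number $K_T$ depends on $H$ only through its values on $\mathcal V(T)$, and $|K_T|\le C\gamma$ for every $H$. Each cell and each vertex belongs to at most $C_0$ members of $\mathcal T$, where $C_0$ depends only on $k$ and $\ell$.

\step{Step 3: The two priors.}
Let $\lambda$ be uniform on $k+1$ distinct points of $[1,(1+\beta)^{1/C_0}]$. The Vandermonde matrix of these points is invertible, so there is a function $\sigma$ on them with
\begin{equation}\label{eq:moments}
\E[\sigma(\lambda)\lambda^j]=\one\{j\ge1\}\,\E\lambda^j,\qquad j=0,\dots,k .
\end{equation}

Introduce a variable $\lambda_{T,c}$ with these possible values for each $T\in\mathcal T$ and each cell $c\in T$. For $\zeta$ in the cell $c$, put
\[
\tilde f(\zeta)=f(\zeta)\prod_{T\ni c}\lambda_{T,c}.
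\]
Then $f\le\tilde f\le(1+\beta)f$, so $\tilde f/\int\tilde f$ is the density of a member of $\M_\beta$.

Define two joint laws of $(H,(\lambda_{T,c}),\zeta_1,\dots,\zeta_n)$ by the densities
\begin{align*}
p_1&\propto\prod_{v\in\mathcal V}e^{-|H_v-\gamma\nu\cdot v|}\ \prod_i\tilde f(\zeta_i),\\
p_0&\propto\prod_{v\in\mathcal V}e^{-|H_v|}\ \prod_{T\in\mathcal T}\Big[1+(e^{K_T}-1)\prod_{c\in T}\sigma(\lambda_{T,c})\Big]\ \prod_i\tilde f(\zeta_i).
\end{align*}
Fix $\gamma$, independently of $n$, so small that every bracket lies in $[1/2,3/2]$. Under either law, given $H$ and the $\lambda_{T,c}$, the budgets are independent with density $\tilde f/\int\tilde f$. In particular, $\mathcal E$ has probability $1-o(1)$ under both laws.

Extend $H$ to $\Z^\ell$ by its value at the nearest point of $\mathcal V$, and set $\phi=\eta(\log n)^{-2}\Phi_H$. We use \eqref{eq:phi} to define demand. Step~5 checks that this demand lies in $\F$ with probability $1-o(1)$.

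\step{Step 4: The data have the same law given $\mathcal E$.}
Fix budgets in $\mathcal E$, and let $n_c\le k$ be the number of them in the cell $c$. Then
\[
\prod_i\tilde f(\zeta_i)=\prod_if(\zeta_i)\prod_{T\in\mathcal T}\prod_{c\in T}\lambda_{T,c}^{n_c}.
\]
Let $\Theta$ be the uniform average of this expression over the $\lambda_{T,c}$. It depends only on the budgets. Summing out the $\lambda_{T,c}$ in $p_1$ leaves a constant times $\Theta\prod_ve^{-|H_v-\gamma\nu\cdot v|}$.

In $p_0$, the sum factorises over $T$. By \eqref{eq:moments}, the bracket for $T$ multiplies its factor by $e^{K_T}$ if $T\subseteq O$, and by one otherwise. By \eqref{eq:mobius}, what remains of $p_0$ is a constant times
\[
\Theta\,e^{R(O)}\prod_ve^{-|H_v|}
=\Theta\prod_{\text{clusters }S}\ \prod_{v\in\mathcal V(S)}e^{-|H_v-\gamma\nu\cdot(v-v_S)|}\prod_{\text{other }v}e^{-|H_v|}.
\]

Integrating out $H$ shows that, given $\mathcal E$, the budgets have density proportional to $\Theta$ under both laws. Given the budgets, the $H_v$ are independent Laplace variables under both laws. On each cluster $S$, their centres under the two laws differ by the common constant $\gamma\nu\cdot v_S$.

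Each $\nabla\phi(\zeta_i)$ depends only on differences of $H$ within a cluster. So $(\zeta_i,\nabla\phi(\zeta_i))_{i\le n}$ has the same law under $p_0$ and $p_1$ given $\mathcal E$. Its unconditional laws are within $o(1)$ in total variation. By \eqref{eq:phi}, this vector determines the dataset.

\step{Step 5: Welfare is separated.}
Under $p_1$, the variables $H_v-\gamma\nu\cdot v$ are standard Laplace. Under $p_0$, each $H_v$ enters at most $C_0$ brackets. Its conditional density given all other variables is therefore at most $3^{C_0}$ times the standard Laplace density. The size of $\mathcal V$ is polynomial in $n$. Hence, with probability $1-o(1)$,
\[
\max_{v\in\mathcal V}|H_v|\le(\log n)^2\ \text{ under }p_0,\qquad
\max_{v\in\mathcal V}|H_v-\gamma\nu\cdot v|\le(\log n)^2\ \text{ under }p_1 .
\]

Condition each law on its event. This changes it by $o(1)$ in total variation, and does not affect the law of the budgets given $H$ and the $\lambda_{T,c}$. The values of $H$ on any cell now differ by at most $3(\log n)^2$. For small $\eta$, \eqref{eq:lattice} and Lemma~\ref{lem:rational} show that the demand lies in $\F$. We thus have two priors on $\F\times\M_\beta$ whose datasets are within $o(1)$ in total variation.

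Under the first prior, $|\phi|\le\eta\rho^2$, so $w^1=O(\rho^2)$. Under the second, $\phi(\zeta)=\eta\gamma\rho(\log n)^{-2}\,\nu\cdot\zeta+O(\rho^2)$ on $Q\times\R$, so
\[
w^1=\eta\gamma|q^1-q^0|\,\rho(\log n)^{-2}+O(\rho^2).
\]
Lemma~\ref{lem:priors} gives $\Len_n(\M_\beta)\ge c\rho(\log n)^{-2}$, which exceeds $n^{-1/\ell-\alpha}$ for large $n$. \qed

\end{document}
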